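# Adaptive Externality Tolls with No-Regret Agents: A Threshold at Cubic Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive mechanism of Maheshwari, Kulkarni, Wu and Sastry sets each incentive to a slowly moving average of past externalities. Its guarantees assume that players track the equilibrium of the current incentive. We ask whether it is enough that they have no regret. For non-atomic routing games with polynomial latencies, the answer is yes exactly when the degree $d$ is at most three. For every $d\ge4$, the worst case of the mechanism is worse than that of charging no tolls, and its worst-case ratio to the optimum is $(1-O(1/d))\,d^{d-1}$. For large $d$, even multiplicative weights loses a factor exponential in $d$, although its step sizes vanish and are separated in timescale from those of the tolls. Charging the externality of the averaged flow restores optimality for all convex latencies.

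## 1 Introduction

An operator who adjusts tolls rarely knows how travelers learn. Maheshwari, Kulkarni, Wu and Sastry [1] address this by moving each toll a small step toward the externality currently observed. Their update never refers to the learning rule. Their analysis, however, requires a rule that tracks the equilibrium while the tolls change.

Under fixed tolls, routing games need much less. Any population without regret is near equilibrium on almost all days [2]. Since the adaptive tolls are almost fixed, and their only rest point is optimal, one may expect every such population to reach the social optimum. We determine when this is true.

We first reduce the question to an inequality for a single edge (Proposition 1). If the inequality holds strictly, all no-regret play is optimal in the long run, on every network and from every initial condition. If it is violated, optimality fails on identical parallel edges. We also show that averaging the flow before computing its externality removes the need for the inequality (Proposition 2).

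We then decide the inequality for polynomials with non-negative coefficients. It holds up to degree three and fails from degree four, which is the degree of the standard Bureau of Public Roads latency (Proposition 3). The worst-case ratio to the optimum jumps from $1$ for cubics to more than $6.3$ for quartics, and is asymptotic to $d^{d-1}$ (Proposition 4). Finally, for large degrees the failure occurs under ordinary multiplicative weights (Proposition 5).

Sec. 2 gives the model, Sec. 3 the general results, and Sec. 4 the two applications. Sec. 5 lists what remains open. The appendices contain the deferred proofs.

### 1.1 Related Works

**Adaptive Marginal-Cost Pricing:** For routing games, [1] proves local convergence under a non-degeneracy condition. Logit travelers on parallel edges are treated in [3]. The social-gradient method [4] needs less information than [1], but also assumes equilibrium tracking. Sandholm [5] charges the current externality without lag. Farokhi and Johansson [6] prove convergence of multiplicative weights when tolls are refreshed over windows of fixed length. The flow-averaging rule of Sec. 3.2 is due to Yang, Meng and Lee [7], who assume equilibrium responses.

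**No-Regret Learning in Routing Games:** By [2], untolled no-regret play loses at most the price of anarchy. For degree $d$ this is at most $d+1$, grows as $\Theta(d/\log d)$, and is about $2.15$ at $d=4$ [8]. Our upper bound adapts the smoothness method [9]. Multiplicative weights with a large fixed step can lose a factor $2^d$ without tolls [10]. In our example the steps vanish, and the same learners are optimal if the tolls are removed. The inertia of accumulated scores, which we exploit, also underlies the lower bounds in [11].

**Exponential Averaging:** Mannor, Shamma and Arslan [12] show that recency-weighted averages are weakly calibrated on binary sequences. Lemma 2 is that fact for bounded scalar sequences. Smoothed payoffs are analyzed for particular evolutionary dynamics in [13]. Our negative results were suggested by Gatheral's observation that a nonlinear price impact with exponential decay can be manipulated [14]. Here the instantaneous latency opposes that effect, and the threshold marks the degree at which it stops prevailing.

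In contrast to the pricing results above, our positive results assume only a regret bound. We know of no earlier threshold or efficiency bound for averaged-externality tolls under that assumption.

### Notations

All random variables are bounded. A *limit law* of a bounded sequence $(\zeta_k)$ is a weak limit point of the empirical distributions $\frac1K\sum_{k\le K}\delta_{\zeta_k}$. By compactness, every sequence of horizons has a subsequence along which these distributions converge.

## 2 Model

### 2.1 Static Routing Game

A directed graph with edge set $\mathcal E$ carries finitely many populations, each with a positive mass and a given finite set of routes. Let $\mathcal W$ be the compact convex set of feasible edge flows. Each latency $l_a:\mathbb R_+\to\mathbb R_+$ is continuously differentiable, convex, and either constant or strictly increasing. The externality, the marginal social cost and the social cost are
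$$e_a(w_a)=w_al_a'(w_a),\qquad \mu_a=l_a+e_a,\qquad \Phi(w)=\sum_{a\in\mathcal E} w_al_a(w_a).$$
Each $e_a$ is continuous and non-decreasing. Fix a minimizer $w^\dagger$ of $\Phi$ on $\mathcal W$, and write $\Phi^\dagger=\Phi(w^\dagger)$ and $p_a^\dagger=e_a(w_a^\dagger)$. Optimality gives
$$\sum_a\mu_a(w_a^\dagger)(w_a-w_a^\dagger)\ge0\qquad\forall\,w\in\mathcal W.\tag{1}$$

### 2.2 Coupled Play and Toll Update

On day $k$ the flow is $w_k\in\mathcal W$, and edge $a$ costs $c_{a,k}=l_a(w_{a,k})+p_{a,k}$. From an arbitrary $p_1$, the tolls follow the update of [1]:
$$p_{a,k+1}=(1-\beta_k)p_{a,k}+\beta_ke_a(w_{a,k}).\tag{2}$$

**Assumption 1.** The step sizes $\beta_k\in(0,1]$ are non-increasing, $\beta_k\to0$, and $k\beta_k\to\infty$.

This assumption is in force throughout. It covers $\beta_k=k^{-\theta}$ for $0<\theta<1$.

**Definition 1.** A play $(w_k)$ has *no regret* if
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\langle c_k,w_k-u\rangle\le0\qquad\forall\,u\in\mathcal W.$$
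Its *long-run cost* is $\overline\Phi=\limsup_K\frac1K\sum_{k\le K}\Phi(w_k)$.

The condition holds whenever the travelers' average regret against their best fixed routes is sublinear. Travelers may use different algorithms and learn at different speeds.

## 3 General Results

### 3.1 A criterion on single edges

Let $l$ be a latency with externality $e$ and marginal social cost $\mu$. For a random load $W\ge0$ and a number $y\ge0$, put
$$Q_l(W,y)=\mathbb E\big[\big(l(W)+\mathbb E[e(W)]-\mu(y)\big)(W-y)\big].$$
This expression is linear in $l$ and vanishes for constant $l$.

**Definition 2.** A latency is *safe* if it is constant, or if $Q_l(W,y)>0$ whenever $W$ is not almost surely equal to $y$. It is *unsafe* if $Q_l(W,y)<0$ for some $W$ and $y$.

**Proposition 1.** *Let the tolls follow (2).*

*(i) If all latencies are safe, every no-regret play has $\overline\Phi=\Phi^\dagger$. Moreover, on every edge with non-constant latency,*
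$$\frac1K\sum_{k\le K}\big(|w_{a,k}-w_a^\dagger|+|p_{a,k}-p_a^\dagger|\big)\to0.$$

*(ii) If $l$ is unsafe, some game on parallel edges with common latency $l$ has a no-regret play whose daily social cost is a constant larger than $\Phi^\dagger$.*

The reason is that the toll equals the average externality over the days on which that toll is in force. The load can still fluctuate across those days, and $Q_l$ measures the regret that such fluctuations create.

*Proof of Proposition 1.* (i) Tolls are convex combinations of $p_1$ and bounded externalities, so they are bounded. Let $(W,P)$ be distributed according to a limit law of $(w_k,p_k)$. Lemma 2 in Appendix C and Definition 1 give
$$\mathbb E[e_a(W_a)\mid P_a]=P_a,\qquad \sum_a\mathbb E\big[(l_a(W_a)+P_a)(W_a-w_a^\dagger)\big]\le0.\tag{3}$$
Rewrite the inequality as
$$\sum_a\mathbb E\big[(l_a(W_a)+P_a-\mu_a(w_a^\dagger))(W_a-w_a^\dagger)\big]+\mathbb E\langle\nabla\Phi(w^\dagger),W-w^\dagger\rangle\le0.\tag{4}$$
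Conditionally on $P_a$, the term of edge $a$ is $Q_{l_a}(\cdot,w_a^\dagger)$ evaluated at the conditional law of $W_a$. It is therefore non-negative. The last term is non-negative by (1). Hence all terms vanish.

On every non-constant edge, safety now gives $W_a=w_a^\dagger$ almost surely, and (3) gives $P_a=p_a^\dagger$. Since $\Phi$ is linear in the remaining coordinates,
$$\mathbb E\Phi(W)-\Phi^\dagger=\mathbb E\langle\nabla\Phi(w^\dagger),W-w^\dagger\rangle=0.$$
This holds for every limit law, which proves (i).

(ii) Suppose $Q_l(W,y)<0$. Then $y>0$, because $Q_l(W,0)\ge0$. By continuity under weak convergence, we may take $W$ uniform on a finite list $\xi_1,\dots,\xi_r$. For a large integer $s$, let $\omega=y+r(y-\mathbb EW)/s\ge0$. Then
$$sQ_l(\omega,y)=r(y-\mathbb EW)(\mu(\omega)-\mu(y))\to0\qquad(s\to\infty).$$
Thus $rQ_l(W,y)+sQ_l(\omega,y)<0$ for large $s$. Lemma 3 in Appendix C yields a no-regret play on $r+s$ parallel edges whose daily loads are a permutation of $(\xi_1,\dots,\xi_r,\omega,\dots,\omega)$. These loads are not all equal to $y$. As $wl(w)$ is strictly convex, the equal split is the only optimum. ∎

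### 3.2 Averaging flows instead of externalities

Consider the rule of [7], started from any $\bar w_1\ge0$:
$$\bar w_{k+1}=(1-\beta_k)\bar w_k+\beta_kw_k,\qquad p_{a,k}=e_a(\bar w_{a,k}).\tag{5}$$

**Proposition 2.** *Under (5), the conclusions of Proposition 1(i) hold for all latencies of Sec. 2.1, safe or not.*

The rule requires the operator to evaluate $e_a$ at the averaged flow, whereas (2) evaluates it only at observed flows.

*Proof of Proposition 2.* Let $(W,V)$ follow a limit law of $(w_k,\bar w_k)$. Inequality (4) holds with $P_a=e_a(V_a)$, and Lemma 2 gives $\mathbb E[W_a\mid V_a]=V_a$. The term of edge $a$ in (4) therefore equals
$$\mathbb E\big[(l_a(W_a)-l_a(w_a^\dagger))(W_a-w_a^\dagger)\big]+\mathbb E\big[(e_a(V_a)-e_a(w_a^\dagger))(V_a-w_a^\dagger)\big].$$
Both parts are non-negative by monotonicity, so all terms of (4) vanish. If $l_a$ is strictly increasing, then $W_a=w_a^\dagger$ and hence $V_a=w_a^\dagger$. The proof ends as before. ∎

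## 4 Applications

### 4.1 Polynomial Latencies

Here *polynomial* means a polynomial with non-negative coefficients.

**Proposition 3.** *Every polynomial latency of degree at most three is safe. Every polynomial latency of degree at least four is unsafe.*

The proof, in Appendix A.1, uses Hölder's inequality to reduce safety to an inequality in one variable.

To measure the loss, let $\rho(d)$ be the supremum of $\overline\Phi/\Phi^\dagger$ under (2). The supremum ranges over games with polynomial latencies of degree at most $d$ and $\Phi^\dagger>0$, over initial tolls, and over no-regret plays.

**Proposition 4.** *For every step-size sequence satisfying Assumption 1:*

*(i) $\rho(d)=1$ for $d\le3$;*

*(ii) $d+1<\rho(d)\le d^{d-1}$ for $d\ge4$, and $\rho(4)>6.3$;*

*(iii) $\rho(d)=(1-O(1/d))\,d^{d-1}$.*

*The lower bounds hold on parallel edges with common latency $w^d$.*

The proof is in Appendix A.2.

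**Remark 1.** The quartic example has $51$ edges and demand $51$. Forty-two edges carry load $8/7$. The other nine take turns carrying load $3$ and are otherwise empty, which holds their tolls near $36$. Over long periods, the edges exchange roles.

Few travelers pay the high tolls, but anyone committed to a fixed edge would pay them regularly. Travelers pay about $14.91$ per trip on average, while each fixed edge costs about $14.97$. So there is no regret, although total travel time is $6.37$ times the optimum.

**Remark 2.** The loss in these examples is due entirely to the mechanism. If all latencies are multiples of $w^d$, convexity gives
$$\Phi(w)-\Phi^\dagger\le(d+1)\sum_al_a(w_a)(w_a-w_a^\dagger).$$
Every no-regret play *without* tolls is then optimal in the long run.

### 4.2 Multiplicative Weights

The plays above are designed to be bad. We now consider a standard algorithm. Under *Hedge*, each population keeps a score $L_k^j$ for each of its routes $j$, equal to an initial value plus the route's total cost before day $k$. It splits its mass in proportion to $\exp(-\gamma_kL_k^j)$.

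For non-increasing $\gamma_k$, its regret is $O(1/\gamma_K+\sum_{k\le K}\gamma_k)$ [15, Ch. 2]. Whenever this is sublinear, Propositions 1 and 3 show that Hedge is optimal in the long run under (2) for cubic latencies.

**Proposition 5.** *For every sufficiently large $d$, there is a routing game whose latencies are multiples of $w^d$ and which has the following property. Let*
$$\gamma_k=(k+k_0)^{-\alpha},\qquad\beta_k=(k+k_0)^{-\theta},\qquad0<\alpha<\theta<1,$$
*with $k_0$ sufficiently large. From zero tolls and suitable finite initial scores, Hedge and the update (2) satisfy*
$$\liminf_{K\to\infty}\frac1K\sum_{k\le K}\Phi(w_k)\ge2^{d-3}\,\Phi^\dagger.$$

The proof, in Appendix B, builds two groups of travelers that repeatedly displace each other and identifies a trapping region for this motion.

**Remark 3.** For $\alpha>1/2$, these step sizes meet the two-timescale conditions of [1]. There is no contradiction with [1], whose stability assumption on the strategy dynamics excludes Hedge. A route can build up a score deficit of order $1/\beta_k$. Clearing it takes on the order of $1/\beta_k$ days, however large $\gamma_k$ is. The learners thus fall to the timescale of the tolls. In the same game, Hedge is optimal both without tolls (Remark 2) and under (5).

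## 5 Concluding Remarks

Averaged-externality tolls make all no-regret routing optimal up to cubic latencies. At every higher degree their worst case is worse than that of no tolls, while averaging flows works for all convex latencies.

Three questions remain open. We have not determined $\rho(d)$ exactly for fixed $d\ge4$. Assumption 1 excludes the boundary case $\beta_k=1/k$. Finally, Proposition 5 uses a large degree and identical initial scores within each group, and we do not know the smallest degree at which Hedge fails.

## Appendix A. Proofs of Results in Section 4.1

Write $m_j=\mathbb EW^j$, and write $Q_j$ for $Q_l$ with $l(w)=w^j$. Then
$$Q_j(W,y)=m_{j+1}+jm_jm_1-(j+1)\big(ym_j+y^jm_1-y^{j+1}\big).\tag{6}$$
For $j\ge1$, Hölder's inequality gives
$$m_j^{\,j}\le m_1m_{j+1}^{\,j-1}.\tag{7}$$

### A.1 Proof of Proposition 3

*Degree at most three.* By linearity, it suffices to treat $w^j$ for $j=1,2,3$. For $j=1$, we have $Q_1=\mathbb E(W-y)^2+(m_1-y)^2$, as required.

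Let $j\in\{2,3\}$. The cases $y=0$ and $m_1=0$ follow directly from (6). Otherwise scale so that $y=1$, put $m=m_1$, and define $z>0$ by $m_j=mz^{j-1}$. Jensen's inequality gives $z\ge m$, with equality only for constant $W$. By (7), $m_{j+1}\ge mz^j$. With $t=j+1-jm$, we obtain
$$Q_j\ge h(z):=mz^{j-1}(z-t)+(j+1)(1-m).$$
Note that $h'(z)=mz^{j-2}(jz-(j-1)t)$.

Suppose first that $m\ge1-j^{-2}$. Then $(j-1)t/j\le m$, so $h$ is strictly increasing on $[m,\infty)$. Hence
$$Q_j\ge h(m)=(j+1)(m-1)(m^j-1)\ge0.$$
If $Q_j=0$, then $z=m=1$, so $W=1$ almost surely.

Suppose next that $m<1-j^{-2}$. Minimizing $h$ over $z>0$ gives
$$Q_j\ge(j+1)(1-m)-\frac{(j-1)^{j-1}}{j^j}\,mt^j.$$
For $j=2$, this exceeds $\frac34-\frac12$, because $m(3-2m)^2\le2$ on $[0,\frac34]$. For $j=3$, it equals
$$\tfrac4{81}\big[27(t-1)-t^3(4-t)\big],\qquad t\in(\tfrac43,4).$$
The bracket is concave on $[\frac43,2]$, with endpoint values $\frac{217}{81}$ and $11$. For $t>2$, it is positive because $t^3(4-t)\le27$. Thus $Q_j>0$ in this case.

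*Degree $d\ge4$.* Let $W=3$ with probability $1/9$, and $W=0$ otherwise. By (6),
$$Q_d(W,1)=\tfrac23\big[d+1-3^{d-2}(d-3)\big]<0.\tag{8}$$
If $l=\sum_{j\le d}b_jw^j$ with $b_d>0$, then $Q_l(\tau W,\tau)=\sum_jb_j\tau^{j+1}Q_j(W,1)$. This is negative for large $\tau$. ∎

### A.2 Proof of Proposition 4

Part (i) follows from Propositions 1 and 3.

*Upper bound.* We claim that, for $0\le j\le d$ and $y\ge0$,
$$m_{j+1}\le d\,\big[m_{j+1}+jm_jm_1-(j+1)ym_j\big]+d^{d-1}y^{j+1}.\tag{9}$$
This is immediate for $j=0$. For $j\ge1$, consider $j-1$ copies of $m_{j+1}$ together with the two numbers $djm_jm_1$ and $d^{d-1}y^{j+1}$. By (7), the product of these $j+1$ numbers is at least
$$jd^d(ym_j)^{j+1}\ge(dym_j)^{j+1}.$$
By the AM–GM inequality, their sum is at least $(j+1)dym_j$. Since $j-1\le d-1$, this proves (9).

The bracket in (9) equals $\mathbb E[(W^j+jm_j)(W-y)]$. Summing over monomials, every polynomial latency of degree at most $d$ satisfies
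$$\mathbb E[Wl(W)]\le d\,\mathbb E\big[(l(W)+\mathbb Ee(W))(W-y)\big]+d^{d-1}yl(y).$$
Take a limit law of a no-regret play. Apply this inequality to $W_a$ conditionally on $P_a$, with $y=w_a^\dagger$, and sum over the edges. By (3), $\mathbb E\Phi(W)\le d^{d-1}\Phi^\dagger$. Hence $\rho(d)\le d^{d-1}$.

*Lower bound in (ii).* Apply Lemma 3 with $l=w^d$, $r=9$, $\xi=(3,0,\dots,0)$, $s=42$ and $\omega=8/7$. Then $y=1$, and (8) gives
$$\Gamma=6\big[(d+1)(8/7)^d-3^{d-2}(d-3)\big].$$
At $d=4$, the bracket is $20480/2401-9<0$. It stays negative as $d$ increases, because the first term grows by a factor below $3$ and the second by a factor above $3$. Therefore
$$\rho(d)\ge\frac{3^{d+1}+42(8/7)^{d+1}}{51}.$$
This exceeds $6.3$ at $d=4$, and exceeds $d+1$ for all $d\ge4$.

*Lower bound in (iii).* Put $z=d-1/d$. Apply Lemma 3 with $l=w^d$ and
$$r=d^2,\qquad \xi=(z,0,\dots,0),\qquad s=2d,\qquad \omega=1+\frac{d^2-z}{2d}.$$
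Again $y=1$. By (13) below,
$$\Gamma=z^d(z-1)+\frac{z^d}{d}(z-d^2)+(d+1)\omega^d(d^2-z)=(d+1)\Big[(d^2-z)\omega^d-\frac{z^d}{d^2}\Big].$$
Since $\omega/z\to1/2$, this is negative for large $d$. Consequently,
$$\rho(d)\ge\frac{z^{d+1}}{d^2+2d}=d^{d-1}\,\frac{(1-d^{-2})^{d+1}}{1+2/d}=(1-O(1/d))\,d^{d-1}.\qquad∎$$

## Appendix B. Proof of Proposition 5

In this appendix $y,v,f\in\mathbb R^2$, the superscripts $1,2$ denote coordinates, and $|\cdot|$ is the maximum norm.

### B.1 A trapping region

Let $R(y^1,y^2)=(y^2,-y^1)$. Define $F$ off the axes by $F=(-1,0)$ on the open positive quadrant and $F(Ry)=RF(y)$. Its values on the four quadrants, in counterclockwise order, are $(-1,0)$, $(0,-1)$, $(1,0)$ and $(0,1)$.

Call $(y_k,v_k)$ an *$\varepsilon$-orbit* if, for some steps $\beta_k\in(0,\varepsilon]$ with infinite sum,
$$|y_{k+1}-y_k-\beta_kv_k|\le\varepsilon\beta_k(1+|y_k|+|v_k|),\qquad v_{k+1}=v_k+\beta_k(f_k-v_k).$$
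Here we require $|f_k|\le2$ always, and $|f_k-F(y_k)|\le\varepsilon$ whenever $|y_k^1|,|y_k^2|\ge\varepsilon$. The class of $\varepsilon$-orbits is invariant under $R$.

Put $t_k=\sum_{j<k}\beta_j$ and $z=y+v$. Define the compact set
$$\mathcal S=\big\{(y,v):\ 0.45\le z^1\le1.1,\ \ |v^1|\le z^1/2,\ \ 0.5\le z^2\le1,\ \ y^2\ge0,\ \ v^2\ge0\big\}.$$

**Lemma 1.** *There is $\varepsilon>0$ such that every $\varepsilon$-orbit with $(y_k,v_k)\in\mathcal S$ satisfies:*

*(a) $(Ry_{k'},Rv_{k'})\in\mathcal S$ for some $k'$ with $t_{k'}-t_k\in[0.9,3]$;*

*(b) $y_j^1,y_j^2\ge0.01$ whenever $t_j-t_k\in[0.1,0.9]$.*

*Proof.* Otherwise, take counterexamples with $\varepsilon\to0$. Shift time so that $t_k=0$, and interpolate linearly. By Gronwall's inequality, the paths are uniformly bounded and uniformly Lipschitz on $[0,3]$. A subsequence converges uniformly to a Lipschitz path $(y,v)$ starting in $\mathcal S$. The limit satisfies $\dot y=v$ everywhere, and $\dot v=F(y)-v$ whenever $y$ is off the axes.

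Denote initial values by the subscript $0$. We have $y_0^1\ge z_0^1/2\ge0.225$, and either $y_0^2>0$ or $v_0^2\ge0.5$. So $y$ lies in the open positive quadrant for small $t>0$. While it stays there,
$$y^1(t)=z_0^1+1-t-(1+v_0^1)e^{-t},\qquad y^2(t)=z_0^2-v_0^2e^{-t}\ge\tfrac12(1-e^{-t}).\tag{10}$$

The function $y^1$ in (10) is concave and is negative at $t=z_0^1+1$. Also,
$$y^1(z_0^1+\tfrac12)\ge\tfrac12-(1+z_0^1/2)e^{-z_0^1-1/2}\ge\tfrac12-1.225\,e^{-0.95}>0.$$
Hence the path first leaves the quadrant through $y^1=0$, at a time $T$ with $T-z_0^1\in(\frac12,1)$. In particular, $0.95<T<2.1$. At that time,
$$z^2(T)=z_0^2\in[0.5,1],\qquad0\le v^2(T)=v_0^2e^{-T}<\tfrac12z^2(T),\qquad-v^1(T)=T-z_0^1\in(\tfrac12,1).$$
Since $v$ is continuous and $\dot y=v$, the point $(Ry,Rv)$ lies in the interior of $\mathcal S$ at times slightly after $T$.

On $[0.1,0.9]$, concavity gives $y^1\ge0.225\cdot0.05/0.95>0.01$, and (10) gives $y^2>0.04$. By uniform convergence, (a) and (b) hold far along the subsequence. This is a contradiction. ∎

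### B.2 The game

There are populations $A_1,\dots,A_M$ and $B_1,\dots,B_M$, each of unit mass and each with two routes, $+$ and $-$. For each $j\le M$ there is one edge of each of the following four types. The last column gives its load when every $A_i$ sends $x^1$, and every $B_i$ sends $x^2$, along route $+$.

| Type | Routes containing the edge | Load |
|---|---|---|
| 1 | $+$ of every $A_i$, and $+$ of $B_j$ | $Mx^1+x^2$ |
| 2 | $+$ of every $B_i$, and $-$ of $A_j$ | $Mx^2+1-x^1$ |
| 3 | $-$ of every $A_i$, and $-$ of $B_j$ | $M(1-x^1)+1-x^2$ |
| 4 | $-$ of every $B_i$, and $+$ of $A_j$ | $M(1-x^2)+x^1$ |

These $4M$ edges are vertex-disjoint and have latency
$$l(w)=\frac1{Md}\Big(\frac w{M+1}\Big)^d.$$
Each route is completed to a path by private edges of zero latency.

Start with zero tolls. In every population, give route $+$ the initial score $0$ and route $-$ the initial score $1/(2\beta_1)$. By symmetry, the populations within each group behave identically on all days.

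For the two groups, let $y_k$ be $\beta_k$ times the score difference, $v_k$ the toll difference, and $f_k$ the externality difference. Each difference is route $-$ minus route $+$. Let $\lambda_q\in[0,1]$ be the load of type $q$ divided by $M+1$. Then
$$f^1=\lambda_3^d-\lambda_1^d+\frac{\lambda_2^d-\lambda_4^d}M,\qquad f^2=\lambda_4^d-\lambda_2^d+\frac{\lambda_3^d-\lambda_1^d}M.\tag{11}$$
Hedge plays $x_k^i=1/(1+\exp(-\gamma_ky_k^i/\beta_k))$. Since $l=e/d$, the coupled dynamics are
$$y_{k+1}=\frac{\beta_{k+1}}{\beta_k}\Big(y_k+\beta_kv_k+\frac{\beta_k}df_k\Big),\qquad v_{k+1}=v_k+\beta_k(f_k-v_k).\tag{12}$$

Take $\varepsilon$ from Lemma 1. We verify that (12) is an $\varepsilon$-orbit. By (11), $|f_k|\le2$. At the vertex $x\in\{0,1\}^2$ corresponding to quadrant $q$, we have $\lambda_q=1$, and the other three values are at most $M/(M+1)$. Choose $M$ large and then any sufficiently large $d$, so that $2/d\le\varepsilon$ and (11) is within $\varepsilon/2$ of the corresponding value of $F$ at each vertex.

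For all $k$,
$$\gamma_k/\beta_k\ge k_0^{\theta-\alpha},\qquad0\le1-\beta_{k+1}/\beta_k\le k_0^{\theta-1}\beta_k.$$
For large $k_0$, the first bound places $x_k$ arbitrarily near the relevant vertex whenever $|y_k^1|,|y_k^2|\ge\varepsilon$. The second controls the error in the update of $y_k$. So (12) is an $\varepsilon$-orbit. It starts at $y_1=(\frac12,\frac12)$ and $v_1=0$, which is a point of $\mathcal S$.

Apply Lemma 1 repeatedly, rotating each time. This divides the days into passages, each of length between $0.9$ and $3$ in the time $t_k$. Since $k\beta_k\to\infty$, a passage starting on day $k$ lasts $o(k)$ days, during which the step size changes by a factor $1+o(1)$. By (b), the days with $|y_k^1|,|y_k^2|\ge0.01$ therefore have lower density at least $0.8/3$.

Finally,
$$\Phi=\frac{M+1}d\sum_{q=1}^4\lambda_q^{d+1}.$$
On the days just described, $\Phi\ge0.99(M+1)/d$ if $k_0$ is large. The even split has every $\lambda_q=\frac12$, so $\Phi^\dagger\le2^{1-d}(M+1)/d$. As $0.99\cdot0.8/3>1/4$, the proposition follows. ∎

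## Appendix C. Auxiliary Results

**Lemma 2** (cf. [12]). *Let $(u_k)$ be a bounded real sequence, and let $q_{k+1}=(1-\beta_k)q_k+\beta_ku_k$. If $(U,V)$ follows a limit law of $(u_k,q_k)$, then $\mathbb E[U\mid V]=V$.*

*Proof.* The sequence $(q_k)$ is bounded. For any polynomial $\psi$,
$$\psi'(q_k)(u_k-q_k)=\frac{\psi(q_{k+1})-\psi(q_k)}{\beta_k}+O(\beta_k).$$
Since $1/\beta_k$ is non-decreasing, summation by parts bounds the sum of the fractions over $k\le K$ by $2\sup_k|\psi(q_k)|/\beta_K$ in absolute value. This is $o(K)$, and so is $\sum_{k\le K}\beta_k$. Hence $\mathbb E[\psi'(V)(U-V)]=0$. Polynomials are dense in the continuous functions on a compact interval, which proves the claim. ∎

**Lemma 3.** *Consider $n=r+s\ge2$ parallel edges with latency $l$ and demand $ny=\sum_{i\le r}\xi_i+s\omega$, where $\xi_i,\omega\ge0$. Let $W$ be uniform on the list $\xi_1,\dots,\xi_r$, and suppose that*
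$$\Gamma:=rQ_l(W,y)+sQ_l(\omega,y)<0.$$
*Then there is a no-regret play under (2) whose daily loads are a permutation of $(\xi_1,\dots,\xi_r,\omega,\dots,\omega)$.*

*Proof.* Give each position $i\le r$ the load $\hat w_i=\xi_i$ and the target toll $\hat p_i=\mathbb Ee(W)$. Give each position $i>r$ the load $\hat w_i=\omega$ and the target toll $\hat p_i=e(\omega)$. Put $\hat c_i=l(\hat w_i)+\hat p_i$. Since $\sum_i(\hat w_i-y)=0$,
$$\Gamma=\sum_{i=1}^n\hat c_i(\hat w_i-y).\tag{13}$$

*The play.* Divide time into epochs. An epoch starting on day $K$ consists of $n!$ blocks, one for each permutation $\pi$ of $\{1,\dots,n\}$. Each block lasts $N=\lceil\sqrt{K/\beta_{2K}}\rceil$ days. By Assumption 1, $N=o(K)$ and $N\beta_{2K}\to\infty$. On day $t=0,\dots,N-1$ of block $\pi$, edge $a$ carries the load of position $\sigma^t\pi(a)$, where $\sigma$ is the cycle $(1\,2\cdots r)$.

*The tolls.* Within a block, edge $a$ has a constant target toll $\hat p$. Let $H_k$ be the sum of $e(w_{a,j})-\hat p$ over the days $j<k$ of the block. Any $r$ consecutive terms sum to zero, so $H_k$ is bounded uniformly over blocks. By (2), the quantity $D_k=p_{a,k}-\hat p-\beta_kH_k$ satisfies
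$$D_{k+1}=(1-\beta_k)D_k-\beta_k^2H_k+(\beta_k-\beta_{k+1})H_{k+1}.$$
For large $K$, the epoch ends before day $2K$. Unrolling the recursion gives, on day $t$ of the block,
$$|p_{a,k}-\hat p|\le C(1-\beta_{2K})^t+C\beta_K,$$
with $C$ independent of the block. The average toll error over the epoch is thus $O(1/(N\beta_{2K})+\beta_K)=o(1)$.

*The regret.* For each $t$, the map $\sigma^t\pi$ ranges over all permutations as $\pi$ does. Hence every edge has average cost $\frac1n\sum_i\hat c_i+o(1)$ over the epoch. For any fixed flow $u$, the epoch average of $\langle c_k,w_k-u\rangle$ is therefore
$$\sum_i\hat c_i\hat w_i-y\sum_i\hat c_i+o(1)=\Gamma+o(1).$$
Epochs have length $o(K)$, so the average regret converges to $\Gamma<0$. ∎

This play is generated by individual no-regret algorithms. Let every traveler use the mixed strategy $w_k/(ny)$. Along the play, the cumulative regret of this strategy is bounded above by a constant. A traveler who follows it, and switches permanently to Hedge with $\gamma_k=k^{-1/2}$ if that constant is ever exceeded, has no regret against any bounded cost sequence and never switches here.
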